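\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\rad}{rad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\xs}{x^{\star}}
\newcommand{\vs}{v^{\star}}
\newcommand{\ps}{p^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\begin{document}
\title{Corrupted Sensing without Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees for separating a structured signal from structured corruption under general norms rely on side information: the norm of one component, the noise level, or a tradeoff parameter matched to the unknown pair. We show that this information is unnecessary. For any two norms, comparing the solutions of a short list of convex programs gives exact and stable recovery from sub-Gaussian measurements, under the sample size condition known for the norm-constrained program. For random noise of unknown variance, the error adapts to the Gaussian widths of the true tangent cones. For Gaussian measurements, recovery succeeds down to the sharp phase transition of the constrained program. We also give norms for which no tradeoff parameter chosen before seeing the observations can do this.
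\end{abstract}

\section{Introduction}
In corrupted sensing one observes
\begin{equation}\label{model}
y=\Phi\xs+\vs+z,
\end{equation}
and wants to find a fixed signal $\xs\in\R^n$ and a fixed corruption $\vs\in\R^m$ in spite of the noise $z$. The matrix $\Phi\in\R^{m\times n}$ is known. Throughout, the rows of $\sqrt m\,\Phi$ are independent, centered and isotropic, with sub-Gaussian norm at most $K$. The structure of $\xs$ is expressed by a norm $f$, and that of $\vs$ by a norm $g$. We write $\|\cdot\|$ for the Euclidean norm.

The model arises in face recognition \cite{Wright} and source separation \cite{MT}, among other places. The standard recovery procedures are the constrained, partially penalized and fully penalized programs
\begin{align}
&\min_{x,v}\ f(x)\quad\text{s.t.}\quad g(v)\le g(\vs),\ \ \|y-\Phi x-v\|\le\delta,\label{con}\\
&\min_{x,v}\ f(x)+\lambda g(v)\quad\text{s.t.}\quad \|y-\Phi x-v\|\le\delta,\label{part}\\
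&\min_{x,v}\ \tfrac12\|y-\Phi x-v\|^2+\tau_1f(x)+\tau_2g(v),\label{full}
\end{align}
together with the version of \eqref{con} in which $f$ and $g$ exchange roles. Let $\omega_f$ and $\omega_g$ be the Gaussian widths of the tangent cones at $\xs$ and $\vs$, and put $\Omega=\omega_f+\omega_g+1$. Extending the Gaussian theory of Foygel and Mackey \cite{FM}, Chen and Liu \cite[Theorem 1]{CL17}, \cite{CL19} proved that \eqref{con} has error $O(\delta)$ when $\|z\|\le\delta$ and $m\ge CK^4\Omega^2$. The deviation inequality of Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} allows $K^2\log K$ in place of $K^4$. For Gaussian matrices, \eqref{con} has a phase transition at $m\approx\omega_f^2+\omega_g^2$ \cite{FM,ZLL,SCL}.

However, \eqref{con} needs the exact value of $g(\vs)$, and it needs $\delta$. The guarantees for \eqref{part} and \eqref{full} in \cite{FM,CL17,CL19} are comparable only if the parameters suit both the noise and the subdifferentials at the unknown pair. This paper removes these requirements for arbitrary norms. It makes three contributions.
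\begin{itemize}
\item[(1)] If $m\ge CK^2\log K\cdot\Omega^2$, an estimator that uses only $y,\Phi,f,g$ and $K$ has error at most $C\|z\|$, simultaneously for all $z$. In particular, it is exact when $z=0$ (Theorem \ref{thm1}).
\item[(2)] For sub-Gaussian noise of unknown variance $\sigma^2$, the error improves from order $\sigma\sqrt m$ to order $\sigma\Omega$, with $\Omega$ also unknown (Theorem \ref{thm2}).
\item[(3)] For Gaussian matrices, recovery without side information succeeds down to the threshold $\omega_f^2+\omega_g^2$, with leading constant one (Theorem \ref{thm3}).
\end{itemize}
Proposition \ref{prop:fixed} shows that no formula for $\lambda$ in terms of $f$, $g$ and $\Phi$ could give these results.

The closest work on parameter choice is that of Sun, Cui and Liu \cite{SCL}. In the noiseless Gaussian model, they find a $\lambda$ for which \eqref{part} matches \eqref{con}. That $\lambda$ is computed from $\partial f(\xs)$ and $\partial g(\vs)$. Signal-independent choices are known for particular sparse and low-rank models \cite{Li,MNW,Thompson}, and \cite{MNW,Thompson} also contain estimators that adapt to the noise level. Chatterjee \cite{Chat} treats tuning-free estimation under one arbitrary norm, without corruption. We know of no earlier result of the form (1)--(3) for general pairs of norms.

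Several of our tools are borrowed. The square-root loss comes from \cite{BCW}, and the way pairwise tests are turned into an estimator is Birg\'e's \cite{Birge}. Local Gaussian widths \cite{PV} and complexity penalties \cite{BBM} are standard. Balancing a covering number against a small-ball probability is familiar from universal compressed sensing \cite{JMB}. The factor $K^2\log K$ is due to \cite{JLPY}. The main new ingredients are the comparison rule of Section \ref{sec:A}, the bound on the number of scales at which it could fail (Lemma \ref{lem:scales}), and the width and packing bounds for the set of all low-complexity points (Lemmas \ref{lem:geo}(c) and \ref{lem:cert}).

\section{Preliminaries}
This section fixes notation and collects the tools used later. The letters $c,C$ denote positive absolute constants that may change from line to line. The Euclidean unit ball and sphere are $\B^n$ and $\Sph^{n-1}$. For a pair $p=(x,v)$ we write
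\[
\|p\|^2=\|x\|^2+\|v\|^2,\qquad \Upsilon p=\Phi x+v,\qquad \res(p)=\|y-\Upsilon p\|,
\]
and we put $\ps=(\xs,\vs)$. Every object defined for $(f,\xs)$ is defined in the same way for $(g,\vs)$.

The \emph{Gaussian width} of a bounded set is $\omega(S)=\E\sup_{a\in S}\ip{\xi}{a}$, where $\xi$ is a standard Gaussian vector. It is translation invariant, and we set $\omega(\emptyset)=0$. The \emph{tangent cone} $\TT_f$ is the closure of $\{a: f(\xs+ta)\le f(\xs)\text{ for some }t>0\}$, and
\[
\omega_f=\omega(\TT_f\cap\B^n).
\]
One has $\omega_f^2\le\omega^2(\TT_f\cap\Sph^{n-1})+1$ \cite[Proposition 10.2]{ALMT}. The \emph{local width} at an arbitrary point $x$ and scale $r>0$ is
\[
w_f(x,r)=\omega\big(\{a\in\B^n: f(x+ra)\le f(x)\}\big).
\]
It does not involve $\xs$. By convexity it is nonincreasing in $r$, and it tends to $0$ as $r\to\infty$.

Let $\alpha_f$ and $\beta_f$ be the maximum and minimum of $f$ on $\Sph^{n-1}$. If $\xs\ne0$, write the shortest vector of the subdifferential $\partial f(\xs)$ as $s_fe_f$, with $s_f>0$ and $\|e_f\|=1$. Every subgradient $u$ satisfies $\ip{u}{\xs}=f(\xs)$ and $\|u\|^2\le f(u)$, so $\beta_f\le s_f\le\alpha_f$. The sublinear function $\ell_f(a)=\max_{u\in\partial f(\xs)}\ip{u}{a}/s_f$ satisfies
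\begin{equation}\label{ell}
\TT_f=\{\ell_f\le0\},\qquad \ell_f(-e_f)=-1,\qquad -\|a\|\le\ell_f(a)\le\frac{f(\xs+a)-f(\xs)}{s_f}.
\end{equation}
The first identity is \cite[Theorem 23.7]{Rock}. The second holds because the shortest subgradient satisfies $\ip{u}{e_f}\ge s_f$ for all $u\in\partial f(\xs)$. If $\xs=0$, then $\TT_f=\{0\}$, and we put $s_f=0$ and $e_f=0$.

For $\rho\ge0$, call a pair $p=(x,v)$ \emph{$\rho$-good} if
\[
\|p-\ps\|\le\rho,\qquad f(x)\le f(\xs)+\rho s_f,\qquad g(v)\le g(\vs)+\rho s_g .
\]

\begin{lemma}\label{lem:geo}
Let $\DD_f=(e_f+\TT_f)\cap\B^n$.
\begin{itemize}
\item[(a)] $\omega(\DD_f)\le2\omega_f$. If $\|x-\xs\|\le R$ and $f(x)\le f(\xs)+Rs_f$, then $x-\xs\in R\DD_f$.
\item[(b)] If $(x,v)$ is $\rho$-good, then $w_f(x,r)\le(1+2\rho/r)\omega_f$ for all $r>0$.
\item[(c)] For any $x_0\in\R^n$ and $R,N>0$, the set
$\cS_f(x_0,R,N)=\{a\in\B^n: w_f(x_0+Ra,2R)\le N\}$
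has width at most $2N$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{ell} and sublinearity, $f(x)\le f(\xs)+Rs_f$ implies $x-\xs-Re_f\in\TT_f$. This is also true when $\xs=0$. Since $\DD_f\subset e_f+2(\TT_f\cap\B^n)$, (a) follows.

For (b), let $a\in\B^n$ satisfy $f(x+ra)\le f(x)$. The same implication puts $ra+(x-\xs-\rho e_f)$ in $(r+2\rho)(\TT_f\cap\B^n)$. Now take widths.

For (c), it suffices to bound the width of a finite subset $F$. Let $\bar a$ maximize $f(x_0+Ra)$ over $F$. Then $(F-\bar a)/2$ lies in the set that defines $w_f(x_0+R\bar a,2R)$, so $\omega(F)\le2N$.
\end{proof}

The \emph{sub-Gaussian norm} is $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$. For a random vector one takes the supremum over unit marginals. Put $\tilde K=K\sqrt{\log K}$. Isotropy forces $K\ge(\log2)^{-1/2}$, so $K\le3\tilde K$. We use Gaussian concentration, Sudakov's inequality \cite{V}, and the following results.

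\begin{fact}[{\cite[Corollary 1.2]{JLPY}}]\label{f1}
For $S\subset\B^n$ and $t\ge1$, with probability at least $1-3e^{-t^2}$,
\[
\sup_{a\in S}\big|\|\Phi a\|-\|a\|\big|\le C\tilde K(\omega(S)+t)/\sqrt m .
\]
\end{fact}

\begin{fact}[{Talagrand; see \cite[Theorem 4.1]{LMPV}}]\label{f2}
Let $S\subset2\B^d$. Let $(X_u)_{u\in S\cup\{0\}}$ satisfy $X_0=0$ and $\|X_u-X_{u'}\|_{\psi_2}\le H\|u-u'\|$. For $t\ge1$, we have $\sup_{u\in S}|X_u|\le CH(\omega(S)+t)$ with probability at least $1-e^{-t^2}$.
\end{fact}

\begin{fact}[{Gordon \cite{Gordon}; see also \cite{TOH}}]\label{f3}
Let $G\in\R^{k\times n}$, $\xi\in\R^n$ and $\xi'\in\R^k$ have independent standard Gaussian entries. For compact $S\subset\R^n\times\R^k$ and $t\in\R$,
\[
\mathbb P\Big\{\min_{(a,b)\in S}\|Ga+b\|<t\Big\}\le2\,\mathbb P\Big\{\min_{(a,b)\in S}\big(\big\|\|a\|\xi'+b\big\|+\ip{\xi}{a}\big)\le t\Big\}.
\]
For $E\subset\Sph^{n-1}$ and $t\ge0$, we have $\inf_{u\in E}\|Gu\|\ge\sqrt k-1-\omega(E)-t$ with probability at least $1-e^{-t^2/2}$.
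\end{fact}

When we speak of \emph{sub-Gaussian noise}, $z$ is independent of $\Phi$ and has independent centered entries with
\begin{equation}\label{noise}
\E z_i^2=\sigma^2>0,\qquad \|z_i\|_{\psi_2}\le L\sigma .
\end{equation}
We then put $\tilde L=L\sqrt{\log L}$. Part (i) of the next result is a form of the extended matrix deviation inequality of \cite{CL19}, combined with Fact \ref{f1}.

\begin{proposition}\label{prop:dev}
There is an absolute constant $c_0>0$ such that the following holds with
\[
M=c_0\sqrt m/\tilde K .
\]
Let $1\le N\le M$, and let $S\subset\B^n$ and $S'\subset\B^m$ be fixed sets of width at most $2N$.
\begin{itemize}
\item[(i)] With probability at least $1-4e^{-N^2}$, for both signs,
\begin{equation}\label{iso}
\big|\|\Phi a\pm b\|^2-\|a\|^2-\|b\|^2\big|\le1/200\qquad\text{for all }(a,b)\in S\times S'.
\end{equation}
\item[(ii)] Under \eqref{noise}, with probability at least $1-2e^{-N^2}$, either $\|z\|>2\sigma\sqrt m$, or $|\ip{z}{\Upsilon h}|\le C(K+L)\sigma N$ for all $h\in S\times S'$.
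\end{itemize}
\end{proposition}
\begin{proof}
The rows are independent and centered, so $\|\ip{\Phi a}{b}\|_{\psi_2}\le CK\|a\|\|b\|/\sqrt m$. By bilinearity, Fact \ref{f2} applies to $\ip{\Phi a}{b}$ on $S\times S'$ with $H=CK/\sqrt m$. Facts \ref{f1} and \ref{f2} with $t=N$ bound both $|\|\Phi a\|-\|a\||$ and $|\ip{\Phi a}{b}|$ by $Cc_0$. Expanding the square gives (i) for small $c_0$. For (ii), apply Fact \ref{f2} to $\ip{z}{\Phi a}$ conditionally on $z$, with $H=CK\|z\|/\sqrt m$. Then apply it to $\ip{z}{b}$, with $H=CL\sigma$.
\end{proof}

\section{Main Results}
All our estimators select one pair from a finite list. Fix a ratio $\kappa\in(1,2]$ and define the grid
\[
\Lambda_f=\Big(\{\kappa^j:j\in\mathbb Z\}\cap\big[1/(m\alpha_f),\,2/\beta_f\big]\Big)\cup\{\infty\}.
\]
For each $(\lambda_1,\lambda_2)\in\Lambda_f\times\Lambda_g$, take any one solution of
\begin{equation}\label{sqrt}
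\min_{x,v}\ \|y-\Phi x-v\|+\lambda_1f(x)+\lambda_2g(v).
\end{equation}
An infinite parameter means that the corresponding variable is set to zero. We call these solutions the \emph{candidates}. Theorems \ref{thm1} and \ref{thm2} allow $\kappa=2$, which gives
$O\big(\log(m\alpha_f/\beta_f)\log(m\alpha_g/\beta_g)\big)$
candidates. Many candidates may fit $y$ exactly, so the residual alone cannot decide among them.

\subsection{Recovery via Pairwise Comparisons}\label{sec:A}
We first treat arbitrary noise, for which $CK^2\log K\cdot\Omega^2$ measurements are enough.

Say that two candidates $p=(x,v)$ and $p'=(x',v')$ are \emph{in conflict} if
\[
r:=\|p-p'\|>100\max\{\res(p),\res(p')\}.
\]
Name them so that $g(v)\le g(v')$, breaking ties arbitrarily, and let $\KK(v)=\{u: g(u)\le g(v)\}$. We declare that $p$ \emph{defeats} $p'$ if either $f(x)\le f(x')$, or
\begin{equation}\label{test}
w_f(x,r)\le M\qquad\text{and}\qquad \min_{\pm}\ \dist\big(v\pm(v'-v),\KK(v)\big)>r/4 .
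\end{equation}
In every other conflict, $p'$ defeats $p$. The \emph{score} of a candidate is
\[
\score(p)=\max\Big(\{100\res(p)\}\cup\{\|p-p'\|: p'\text{ defeats }p\}\Big).
\]
Any two candidates, in conflict or not, then satisfy
\begin{equation}\label{birge}
\|p-p'\|\le\max\{\score(p),\score(p')\}.
\end{equation}

\begin{theorem}[Recovery without Prior Knowledge]\label{thm1}
Let $f$ and $g$ be any norms, and let $(\hat x,\hat v)$ be a candidate of smallest score. If
\begin{equation}\label{m1}
\sqrt m\ge CK\sqrt{\log K}\,(\omega_f+\omega_g+1),
\end{equation}
then, with probability at least $1-\exp\{-cm/(K^2\log K)\}$,
\[
\sqrt{\|\hat x-\xs\|^2+\|\hat v-\vs\|^2}\le C\|z\|\qquad\text{for every }z\in\R^m .
\]
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{lem:win} below. Lemma \ref{lem:cand} with $\theta=1/8$ gives a $\rho$-good candidate $q$ with $\rho=16\|z\|$ and $\res(q)\le\rho$. By Lemma \ref{lem:win}, $\score(q)\le100\rho$. The selected candidate has no larger score, so by \eqref{birge} it lies within $100\rho$ of $q$. Hence it lies within $101\rho$ of $\ps$.
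\end{proof}

Each of the three error cones in \cite{CL17} contains $\TT_f\times\TT_g$, whatever the parameters. So, up to the absolute constant, \eqref{m1} follows from the sample size condition of any of the three theorems there (when $\ps\ne0$).

Three lemmas remain to be proved. The first shows that the list contains a good pair.

\begin{lemma}\label{lem:cand}
Suppose that \eqref{iso} holds on $\DD_f\times\DD_g$, and let $1/m\le\theta\le1/8$. Then some candidate $q$ is $(2\|z\|/\theta)$-good and has $\res(q)\le7\|z\|$. If also $|\ip{z}{\Upsilon h}|\le\theta\|z\|/4$ for all $h\in\DD_f\times\DD_g$, then $q$ is $(500\,\theta\|z\|)$-good.
\end{lemma}
\begin{proof}
Choose grid points with $\theta_1:=\lambda_1s_f$ and $\theta_2:=\lambda_2s_g$ in $[\theta,2\theta]$. Let $q=(x,v)$ be the resulting candidate, and set
\begin{equation}\label{defA}
h=q-\ps,\qquad A_1=\frac{f(x)-f(\xs)}{s_f},\qquad A_2=\frac{g(v)-g(\vs)}{s_g}.
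\end{equation}
If $\xs=0$, take $\lambda_1=\infty$, $\theta_1=\theta$ and $A_1=0$ instead, and proceed likewise if $\vs=0$. Let $R=\max\{\|h\|,A_1,A_2\}$. Then $q$ is $R$-good, and $h\in R(\DD_f\times\DD_g)$ by Lemma \ref{lem:geo}(a).

By \eqref{ell}, $\theta_1A_1+\theta_2A_2$ is always at least $-3\theta\|h\|$, and it is at least $\theta R-2\theta\|h\|$ if $R>\|h\|$. Comparing the objective \eqref{sqrt} at $q$ and at $\ps$ therefore gives
\begin{equation}\label{basic}
\res(q)+\theta R\le\|z\|+4\theta\|h\| .
\end{equation}
If $\|h\|\le R/8$, this yields $\theta R\le2\|z\|$. Otherwise \eqref{iso} gives
\begin{equation}\label{low}
\|\Upsilon h\|^2\ge\|h\|^2-R^2/200\ge\|h\|^2/4 .
\end{equation}
Then $\res(q)\ge\|h\|/2-\|z\|$, and \eqref{basic} again yields $\theta R\le2\|z\|$. In both cases $\res(q)\le\|z\|+3\theta\|h\|\le7\|z\|$.

For the last claim we may assume $R>0$, so that $z\ne0$. Then $\res(q)\ge\ip{z-\Upsilon h}{z}/\|z\|\ge\|z\|-\theta R/4$. By \eqref{basic}, $R\le16\|h\|/3$, and so \eqref{low} holds. Squaring $\res(q)\le\|z\|+3\theta\|h\|$ gives
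\[
\tfrac14\|h\|^2\le\tfrac12\theta\|z\|R+6\theta\|z\|\|h\|+9\theta^2\|h\|^2\le9\theta\|z\|\|h\|+\tfrac9{64}\|h\|^2 .
\]
Thus $\|h\|\le83\,\theta\|z\|$ and $R\le500\,\theta\|z\|$.
\end{proof}

Lemma \ref{lem:geo}(c) controls all low-complexity competitors at one given distance from $\ps$. Exact recovery involves infinitely many distances, so a direct union bound is not available. The second condition in \eqref{test} overcomes this difficulty.

Call $v\ne\vs$ \emph{exceptional} if $(v-\vs)/\|v-\vs\|\in\DD_g$ and both $\vs$ and $2v-\vs$ are at distance greater than $\|v-\vs\|/5$ from $\KK(v)$. Let $J$ be the set of integers $j$ for which some exceptional $v$ has $2^{j-1}<\|v-\vs\|\le2^j$. This set depends only on $g$ and $\vs$.

\begin{lemma}\label{lem:scales}
$|J|\le4\exp(C\omega_g^2)$.
\end{lemma}
\begin{proof}
Let $v_i=\vs+r_iu_i$, $i=1,2$, be exceptional, where $r_i>0$ and the unit vectors $u_i$ satisfy $\|u_1-u_2\|\le1/10$. We claim that $r_2>r_1/5$. Suppose not.

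If $g(v_2)\le g(v_1)$, then $\dist(\vs,\KK(v_1))\le r_2\le r_1/5$, so $v_1$ is not exceptional. If $g(v_1)<g(v_2)$, put $t=r_2/(r_1-r_2)\in(0,1/4]$. By convexity, $\KK(v_2)$ contains
\[
(1-t)v_2+tv_1=(2v_2-\vs)+tr_1(u_1-u_2).
\]
Since $tr_1\le5r_2/4$, this point lies within $r_2/8$ of $2v_2-\vs$, so $v_2$ is not exceptional. This proves the claim.

By Sudakov's inequality and Lemma \ref{lem:geo}(a), $\DD_g$ is covered by at most $\exp(C\omega_g^2)$ balls of radius $1/20$. For exceptional points with directions in one such ball, the distances to $\vs$ differ by a factor less than $5$. They therefore contribute at most four integers to $J$.
\end{proof}

\begin{lemma}\label{lem:win}
Assume \eqref{m1}. With probability at least $1-e^{-M^2/2}$, \eqref{iso} holds on $\DD_f\times\DD_g$, and the following is true for all $z$ and $\rho$: every $\rho$-good candidate $q$ with $\max\{\|z\|,\res(q)\}\le\rho$ has $\score(q)\le100\rho$.
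\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:dev}(i), with $N=M$, to $\DD_f\times\DD_g$ and to
\begin{equation}\label{sets}
\cS_f(\xs,5\cdot2^j,M)\times\DD_g,\qquad j\in J .
\end{equation}
These sets are deterministic, and Lemma \ref{lem:geo} bounds their widths. By Lemma \ref{lem:scales} and \eqref{m1}, the total failure probability is at most $4(1+|J|)e^{-M^2}\le e^{-M^2/2}$. Assume from now on that \eqref{iso} holds on all of them.

We must show that $q$ wins every conflict at distance $r>100\rho$. Write its opponent as $\ps+h$, with $h=(a,b)$. The opponent's residual and $\|z\|$ are both below $r/100$, so
\begin{equation}\label{hb}
0.99r\le\|h\|\le1.01r,\qquad \|\Upsilon h\|\le0.02r .
\end{equation}
Name the two candidates $p$ and $p'$ as in the comparison rule.

\emph{Case 1: $q=p$.} If $f(x)\le f(x')$, then $q$ wins. Otherwise $a\in2r\DD_f$ by Lemma \ref{lem:geo}(a), and we verify \eqref{test}. Lemma \ref{lem:geo}(b) gives $w_f(x,r)\le2\omega_f\le M/2$.

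Suppose that some $u\in\KK(v)$ lies within $r/4$ of $v\pm(v'-v)$, and put $d=u-\vs$. Then $\|d\mp b\|\le r/4+2\rho\le0.27r$. Hence $\|d\|\le2r$, and $d\in2r\DD_g$ by Lemma \ref{lem:geo}(a). From \eqref{hb} we get $\|(a,d)\|\ge0.72r$ and $\|\Phi a\pm d\|\le0.29r$. But \eqref{iso} gives $\|\Phi a\pm d\|^2\ge(0.72^2-0.02)r^2$, a contradiction. So \eqref{test} holds, and $q$ wins.

\emph{Case 2: $q=p'$.} Here $g(v)\le g(v')\le g(\vs)+\rho s_g$. Suppose that $p$ wins. If $f(x)\le f(x')$, then $h\in2r(\DD_f\times\DD_g)$, and \eqref{iso} contradicts \eqref{hb}. So \eqref{test} holds.

Since $\|v'-\vs\|\le\rho$, both $\vs$ and $2v-\vs$ are at distance greater than $0.24r$ from $\KK(v)$. As $v\in\KK(v)$, this gives $0.24r<\|b\|\le1.01r$. In particular $\|b\|\ge\rho$, so $b/\|b\|\in\DD_g$, and $v$ is exceptional. Take $j\in J$ with $2^{j-1}<\|b\|\le2^j$, and put $R=5\cdot2^j$. Then $1.2r\le R\le10.1r$ and $w_f(x,2R)\le w_f(x,r)\le M$. Thus $h/R$ belongs to the $j$th set in \eqref{sets}, and
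\[
\|\Upsilon h\|^2\ge(0.99^2-10.1^2/200)\,r^2>0.4r^2 .
\]
This contradicts \eqref{hb}.
\end{proof}

Each comparison needs two projections onto a ball of $g$, and one local width. That width is the mean of the value of a convex program, and the value is a $1$-Lipschitz function of a Gaussian vector. The proof only needs a width test that accepts when $w_f(x,r)\le M/2$ and rejects when $w_f(x,r)>M$. Comparing an average of $k$ fresh samples with $3M/4$ does this with error probability at most $e^{-kM^2/32}$.

\subsection{Recovery via Complexity Penalization}
For sub-Gaussian noise, Theorem \ref{thm1} gives an error of order $\sigma\sqrt m$. A second selection step lowers this to order $\sigma\Omega$. It uses $L$, but neither $\sigma$ nor $\Omega$.

Let $M_1=c_1\sqrt m/(\tilde K+\tilde L)$, where $c_1$ is a sufficiently small absolute constant. For $p=(x,v)$, put $W(p,r)=\max\{w_f(x,r),w_g(v,r)\}$ and
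\[
\rad(p)=\inf\Big\{r>0:\ W(p,r)\le\frac{M_1\,r}{r+\res(p)}\Big\}.
\]
This radius is finite, and by monotonicity the defining inequality holds for every $r>\rad(p)$. Call a candidate \emph{admissible} if $\score(p)\le200\res(p)$.

\begin{theorem}[Unknown Noise Variance]\label{thm2}
Assume \eqref{noise}. Let $N\ge\Omega$ satisfy $\sqrt m\ge C(\tilde K+\tilde L)N$. With probability at least $1-Ce^{-N^2}$, admissible candidates exist, and every minimizer $\hat p$ of $\res(p)^2+\rad(p)^2$ among them satisfies
\[
\|\hat p-\ps\|\le C(\tilde K+\tilde L)\,\sigma N .
\]
\end{theorem}
\begin{proof}
Put $\Delta=\sigma\sqrt m$, $\rho=\Delta N/M_1$ and $\zeta=10^{-8}$. The hypothesis gives $\rho\le\Delta/20$. We show that $\|\hat p-\ps\|\le25\rho$.

By a \emph{scale} we mean a number $R=2^j\rho\le2000\Delta$, where $j\ge0$ is an integer. For each scale let
\[
N_R=4M_1R/\Delta=2^{j+2}N,\qquad V_R=\cS_f(\xs,R,N_R)\times\cS_g(\vs,R,N_R).
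\]
For small $c_1$ we have $N_R\le M$. Also, the bound in Proposition \ref{prop:dev}(ii) is at most $\zeta R$ for $V_R$, and at most $\zeta\rho$ for $\DD_f\times\DD_g$. Fact \ref{f1}, applied to the $m\times1$ matrix $z/\Delta$, controls $\|z\|$. Since $\sum_Re^{-N_R^2}\le Ce^{-N^2}$, the following all hold with probability at least $1-Ce^{-N^2}$:
\begin{itemize}
\item the event of Lemma \ref{lem:win}, and $\Delta/2\le\|z\|\le2\Delta$;
\item $|\ip{z}{\Upsilon h}|\le\zeta\rho$ on $\DD_f\times\DD_g$;
\item \eqref{iso} and $|\ip{z}{\Upsilon h}|\le\zeta R$ on $V_R$, for every scale $R$.
\end{itemize}

Apply the last part of Lemma \ref{lem:cand} with $\theta=\rho/(1000\Delta)$, which lies in $[1/m,1/8]$ for small $c_1$. We obtain a $\rho$-good candidate $q$. Expanding its squared residual gives
\[
\|z\|^2-2\zeta\rho^2\le\res(q)^2\le\|z\|^2+2\rho^2 .
\]
So $\|z\|/2\le\res(q)\le3\Delta$. Lemma \ref{lem:win} gives $\score(q)\le100\max\{\|z\|,\res(q)\}$, and hence $q$ is admissible. At $r=12\rho$, Lemma \ref{lem:geo}(b) gives $W(q,r)\le3N=M_1r/(4\Delta)$, so $\rad(q)\le12\rho$. Therefore
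\begin{equation}\label{obj}
\res(\hat p)^2+\rad(\hat p)^2\le\|z\|^2+146\rho^2<9\Delta^2 .
\end{equation}
Both $\hat p$ and $q$ thus have score at most $600\Delta$. By \eqref{birge}, $h=\hat p-\ps$ has norm at most $601\Delta$.

The largest scale $R$ exceeds $1000\Delta$, and at that scale $W(\hat p,2R)\le M_1\le N_R$. So $h/R\in V_R$ and $|\ip{z}{\Upsilon h}|\le\zeta R^2\le0.04\Delta^2$. It follows that $\res(\hat p)^2\ge\|z\|^2-0.08\Delta^2\ge\Delta^2/16$.

Now let $R$ be the smallest scale exceeding $\max\{\|h\|,\rad(\hat p)\}$. Then
$W(\hat p,2R)\le W(\hat p,R)\le M_1R/\res(\hat p)\le N_R$,
so again $h/R\in V_R$. Expanding $\res(\hat p)^2$ in \eqref{obj} gives
\[
\|h\|^2+\rad(\hat p)^2-R^2/100\le146\rho^2 .
\]
Either $R=\rho$, or $\max\{\|h\|,\rad(\hat p)\}\ge R/2$. In both cases $\|h\|\le R\le25\rho$.
\end{proof}

\subsection{Recovery via Minimum Complexity}
For Gaussian measurements, the absolute constant in the sample size can be replaced by one. Take $\kappa=1+1/m$. Choose a margin $\eps\in(0,1/4]$ and define
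\[
\rad_\eps(p)=\inf\big\{r>0:\ w_f^2(x,r)+w_g^2(v,r)\le(1-\eps)^2m\big\}.
\]
The margin only sets how close to the threshold one wishes to operate. One value serves all pairs that satisfy \eqref{m3} below.

\begin{theorem}[Sharp Gaussian Threshold]\label{thm3}
Let $\Phi$ have independent $\mathcal N(0,1/m)$ entries, and let $\hat p$ minimize $\max\{\res(p),\rad_\eps(p)\}$ over the candidates. Suppose that $\eps\sqrt m\ge C$ and
\begin{equation}\label{m3}
\sqrt{\omega_f^2+\omega_g^2}\le(1-2\eps)\sqrt m .
\end{equation}
Then for each $\delta\ge0$, with probability at least $1-Ce^{-c\eps^2m}$,
\[
\|\hat p-\ps\|\le\eps^{-C/\eps}\,\delta\qquad\text{whenever }\|z\|\le\delta .
\]
\end{theorem}
\begin{proof}
Let $\delta>0$. Lemma \ref{lem:kink} below gives a $\rho_0$-good candidate $q$ with $\res(q)\le\rho_0$, where $\rho_0=C\eps^{-3}\delta\ge\delta$. Since $(1+\eps)(1-2\eps)\le1-\eps$, Lemma \ref{lem:geo}(b) gives $\rad_\eps(q)\le2\rho_0/\eps$. Put $\rho=3\rho_0/\eps$, which is deterministic. By minimality, $\rad_\eps(\hat p)<\rho$ and $\|\Upsilon(\hat p-\ps)\|\le\res(\hat p)+\delta\le2\rho$. Lemma \ref{lem:cert} now gives the bound.

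For $\delta=0$, consider the events just constructed for $\delta=1/i$, $i\ge1$. The event that infinitely many of them occur obeys the same probability bound, and on it $\hat p=\ps$.
\end{proof}

The estimator does not use $\delta$. Taking $\eps=t/(2\sqrt m)$, with $C\le t\le\sqrt m/2$, gives exact noiseless recovery with probability $1-Ce^{-ct^2}$ once
\[
\sqrt m\ge\sqrt{\omega_f^2+\omega_g^2}+t .
\]
This is the location of the phase transition of \eqref{con} established in \cite{FM,ZLL,SCL}.

The first of the two lemmas can be viewed as a stable version of the Lagrangian relation in \cite{SCL}. It shows that the successful parameters fill a disc large enough to meet the grid.

\begin{lemma}\label{lem:kink}
Under the hypotheses of Theorem \ref{thm3}, the following holds with probability at least $1-Ce^{-c\eps^2m}$. For every $z$, some candidate is $(C\eps^{-3}\|z\|)$-good and has residual at most $C\eps^{-3}\|z\|$.
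\end{lemma}
\begin{proof}
\emph{Step 1.} Put $\mu=\eps/3$. We show, as in \cite{FM}, that with the stated probability
\begin{equation}\label{RE}
\|\Phi e_f\|\le2,\qquad \|\Phi a\pm b\|\ge\mu\|(a,b)\|\quad\text{on }\TT_f\times\TT_g .
\end{equation}
The first bound follows from Gaussian concentration. Since $-\Phi$ has the same law as $\Phi$, it suffices to treat the plus sign in the second.

Let $\nu=\eps/4$, $\phi=\omega_f/\sqrt m+\nu$, $\psi=\omega_g/\sqrt m+\nu$ and $\chi=\sqrt{\phi^2+\psi^2}$. Then $\chi\le1-2\eps+\sqrt2\,\nu<1$. With probability at least $1-3e^{-c\eps^2m}$, the vectors in Fact \ref{f3} satisfy
\[
\|\xi'\|\ge(1-\nu)\sqrt m,\qquad \ip{\xi}{a}\ge-\phi\sqrt m\|a\|,\qquad \ip{\xi'}{b}\ge-\psi\sqrt m\|b\|
\]
on $\TT_f\times\TT_g$. For a unit vector $(a,b)$ in this cone, use $2\psi\|a\|\|b\|\le\chi\|b\|^2+\psi^2\|a\|^2/\chi$ and $\phi^2\le\phi^2/\chi$ to get
\[
\Big\|\frac{\|a\|\xi'}{\sqrt m}+b\Big\|^2-\phi^2\|a\|^2\ge1-2\nu-2\psi\|a\|\|b\|-\phi^2\|a\|^2\ge1-2\nu-\chi\ge\eps .
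\]
As $\phi\|a\|\le1$, the norm on the left exceeds $\phi\|a\|+\eps/3$. Fact \ref{f3}, applied to the points $(a,\sqrt m\,b)$, gives \eqref{RE}.

\emph{Step 2.} Assume \eqref{RE}, and first suppose that $\xs\ne0$ and $\vs\ne0$. For $u\in\R^2$ define
\[
\Psi(u)=\inf\{\|\Phi a+b\|:\ \ell_f(a)\le-u_1,\ \ell_g(b)\le-u_2\}.
\]
The point $-(u_1^+e_f,u_2^+e_g)$ is feasible, so $0\le\Psi(u)\le2u_1^++u_2^+$. Moreover, $\Psi$ is sublinear. Hence it is the support function of a compact convex set $\Theta\subset[0,2]\times[0,1]$.

We claim that $\Psi(u)+\Psi(-u)\ge\mu^2/2$ for every unit vector $u$. Up to replacing $u$ by $-u$, there are two cases. If $u_1,u_2\ge0$, every feasible point lies in $\TT_f\times\TT_g$ and has norm at least $1$, by \eqref{ell}. So $\Psi(u)\ge\mu$.

If $u_1\ge0\ge u_2$, let $(a,b)$ be feasible for $u$ and $(a',b')$ for $-u$, and put $d=\|\Phi a+b\|+\|\Phi a'+b'\|$. The sum of the two points lies in $\TT_f\times\TT_g$, so $\|b+b'\|\le d/\mu$. The point $(a,b')$ also lies in this cone and has norm at least $1$. Using the minus sign in \eqref{RE},
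\[
\mu\le\|\Phi a-b'\|\le\|\Phi a+b\|+\|b+b'\|\le2d/\mu .
\]
This proves the claim.

By Blaschke's theorem \cite{Egg}, a planar convex body of minimal width $w$ contains a disc of radius $w/3$. So $\Theta$ contains a disc of radius $\mu^2/6$. Increasing the coordinates of its center by factors of at most $1+1/m$ moves it by at most $3/m\le\mu^2/12$. We can therefore choose powers $\lambda_1,\lambda_2$ of $\kappa$ such that $\Theta$ contains the disc of radius $\mu^2/12$ about $\theta=(\lambda_1s_f,\lambda_2s_g)$. The coordinates of $\theta$ lie in $[1/m,2]$, so $(\lambda_1,\lambda_2)\in\Lambda_f\times\Lambda_g$.

For the corresponding candidate, define $h$ and $A=(A_1,A_2)$ by \eqref{defA}. By \eqref{ell}, $h$ is feasible for $u=-A$. Thus $\|\Upsilon h\|\ge\Psi(-A)$, and
\begin{equation}\label{sharp}
\|\Upsilon h\|+\ip{\theta}{A}\ge\mu^2\|A\|/12 .
\end{equation}

If a component of $\ps$ vanishes, give it an infinite parameter and set its $A_i$ and $\theta_i$ to zero. For the nonzero component, if there is one, choose $\theta_i\in[\mu/4,\mu/2]$. When its $A_i$ is negative, \eqref{ell} and \eqref{RE} give $\|\Upsilon h\|\ge\mu|A_i|$. So \eqref{sharp} holds in this case too.

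\emph{Step 3.} Optimality in \eqref{sqrt} gives $\|\Upsilon h\|+\ip{\theta}{A}\le2\|z\|$. Hence $\|A\|\le24\|z\|/\mu^2$ and $\|\Upsilon h\|\le2\|z\|+3\|A\|$. By \eqref{ell}, $h-\|A\|(e_f,e_g)\in\TT_f\times\TT_g$, so \eqref{RE} gives
\[
\|h\|\le2\|A\|+(\|\Upsilon h\|+3\|A\|)/\mu\le C\|z\|/\mu^3 .
\]
The bounds on $\|h\|$, $\|A\|$ and $\|\Upsilon h\|$ prove the lemma.
\end{proof}

The second lemma shows that no distant pair of low complexity can explain the data.

\begin{lemma}\label{lem:cert}
Let $\Phi$ be Gaussian as above, let $\eps\sqrt m\ge C$, and fix $\rho>0$. With probability at least $1-e^{-m}$, every $p\in\R^n\times\R^m$ with $\rad_\eps(p)<\rho$ and $\|\Upsilon(p-\ps)\|\le2\rho$ satisfies $\|p-\ps\|\le\eps^{-C/\eps}\rho$.
\end{lemma}
\begin{proof}
For integers $1\le k\le m$, let $X_f(k)=\{x: w_f(x,\rho)\le\sqrt k-\eps\sqrt m/4\}$. If $\rad_\eps(p)<\rho$, put $k_1=\lceil(w_f(x,\rho)+\eps\sqrt m/4)^2\rceil$ and define $k_2$ likewise. Then
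\begin{equation}\label{kk}
p\in X_f(k_1)\times X_g(k_2),\qquad k_1+k_2\le(1-\eps/2)^2m+2\le(1-\eps/2)m .
\end{equation}

\emph{Step 1: packing.} Let $R\ge\rho$. Let $F\subset X_f(k)\cap(\xs+R\B^n)$ have pairwise distances at least $\rho$. We claim that
\begin{equation}\label{pack}
|F|\le2\big(33R/(\eps\rho)\big)^k .
\end{equation}
Let $G$ be an auxiliary $k\times n$ standard Gaussian matrix. For $x\in F$, the set $E_x=\{u\in\Sph^{n-1}:f(x+\rho u)\le f(x)\}$ has width at most $w_f(x,\rho)$. By Fact \ref{f3} with $t=2$ and by Markov's inequality, with probability at least $1/2$,
\[
\inf_{u\in E_x}\|Gu\|\ge\eps\sqrt m/8\qquad\text{and}\qquad\|G(x-\xs)\|\le2\sqrt m\,R .
\]
Fix a $G$ for which at least half of the points of $F$ have both properties. Given two such points, name them so that $f(x')\le f(x)$. By convexity, $(x'-x)/\|x'-x\|\in E_x$. The images of these points are therefore $(\eps\sqrt m\rho/8)$-separated, and they lie in a ball of radius $2\sqrt mR$ in $\R^k$. Comparing volumes proves \eqref{pack}.

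\emph{Step 2: small balls.} For fixed $h=(a,b)\ne0$ and $\eta>0$,
\begin{equation}\label{sb}
\mathbb P\{\|\Upsilon h\|\le\eta\|h\|\}\le(4\eta)^m .
\end{equation}
To see this, assume that $\|h\|=1$, $\eta\le1/4$ and $s=\|a\|>0$, since the remaining cases are trivial or follow by scaling. Then $\Upsilon h\sim\mathcal N(b,s^2I_m/m)$, and $\eta\B^m$ has volume at most $(2\pi e\eta^2/m)^{m/2}$. The probability is thus at most $(\sqrt e\,\eta\, s^{-1}e^{-d^2/(2s^2)})^m$, where $d=\dist(b,\eta\B^m)$. Either $s\ge1/2$ or $d\ge1/2$. In both cases $s^{-1}e^{-d^2/(2s^2)}\le2$, which gives \eqref{sb}.

\emph{Step 3: one shell.} Fix $j\ge3$ and $R=2^j\rho$. For each $(k_1,k_2)$ with $k_1+k_2\le(1-\eps/2)m$, take maximal $\rho$-separated subsets of $X_f(k_1)\cap(\xs+R\B^n)$ and $X_g(k_2)\cap(\vs+R\B^m)$. By \eqref{pack}, the number of resulting pairs $p_0=(x_0,v_0)$, summed over $(k_1,k_2)$, is at most
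\[
4m^2(33\cdot2^j/\eps)^{(1-\eps/2)m}\le(C/\eps)^m\,2^{j(1-\eps/2)m}.
\]
Fix one of them. If $x\in X_f(k_1)$ and $\|x-x_0\|\le\rho$, then $(x-x_0)/\rho\in\cS_f(x_0,\rho,\sqrt m)$. By Lemma \ref{lem:geo}(c) and Fact \ref{f1} with $t=j\sqrt m$, all such $x$ satisfy $\|\Phi(x-x_0)\|\le Cj\rho$, except with probability $3e^{-j^2m}\le3\cdot2^{-jm}$.

Suppose that these bounds hold for every $p_0$, and that some $p$ as in the lemma has $R/2<\|p-\ps\|\le R$. By \eqref{kk}, some $p_0$ lies within $\rho$ of $p$ in each component. It satisfies $\|p_0-\ps\|\ge R/4$ and $\|\Upsilon(p_0-\ps)\|\le Cj\rho$. By \eqref{sb}, this has probability at most $(Cj2^{-j})^m$ for each $p_0$. Altogether, such a $p$ exists with probability at most
\[
\big(Cj\,2^{-\eps j/2}/\eps\big)^m .
\]
This is at most $j^{-2m}$ for all $j\ge j_0$, where $j_0=\lceil C'\eps^{-1}\log(1/\eps)\rceil\ge4$ and $C'$ is a large absolute constant. Finally, $\sum_{j\ge4}j^{-2m}\le e^{-m}$ and $2^{j_0}\le\eps^{-C/\eps}$.
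\end{proof}

\subsection{Limits of Recovery via a Fixed Parameter}
For $\ell_1$ norms, one signal-independent value of $\lambda$ works up to constants \cite{Li}. For general norms this fails, even for pairs of bounded complexity. Here $e_1,e_2$ denote standard basis vectors.

\begin{proposition}\label{prop:fixed}
Let $3\le m\le n$ and $\chi\ge1$. There are norms $f,g$ such that the pairs $(\xs,\vs)=(e_1,e_1)$ and $(e_2,e_1)$ both have $\omega_f,\omega_g\le3$, and the following holds. If $\Phi$ has full row rank and condition number at most $\chi$, then for every $\lambda>0$, at least one of the two pairs is not a solution of its noiseless program \eqref{part}.
\end{proposition}
\begin{proof}
Put $H=2\chi\sqrt{(m+1)(n+1)}$, write $x_{\ge i}=(x_i,\dots,x_n)$, and define
\[
f(x)=\max\big\{|x_1|+\sqrt n\|x_{\ge2}\|,\ H(|x_2|+\sqrt n\|x_{\ge3}\|)\big\},\qquad g(v)=|v_1|+\sqrt m\|v_{\ge2}\| .
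\]
Near $e_1$ only the first term of $f$ is active, and near $e_2$ only the second. At either point, every $a\in\TT_f\cap\B^n$ has $\|a_{\ge3}\|\le1/\sqrt n$. So $\omega_f\le\sqrt2+1$, and the same argument bounds $\omega_g$.

If a pair solves \eqref{part} with $z=0$ and $\delta=0$, then $\lambda\Phi^Tu\in\partial f(\xs)$ for some $u\in\partial g(e_1)$. Every such $u$ has $1\le\|u\|\le\sqrt{m+1}$. Subgradients of $f$ have length at most $\sqrt{n+1}$ at $e_1$, and at least $H$ at $e_2$. Success for both pairs would therefore give
\[
\lambda\, s_{\min}(\Phi^T)\le\sqrt{n+1}\qquad\text{and}\qquad\lambda\, s_{\max}(\Phi^T)\sqrt{m+1}\ge H ,
\]
where $s_{\min}$ and $s_{\max}$ are the extreme singular values. The condition number would then be at least $2\chi$.
\end{proof}

A Gaussian matrix with $m\le n/4$ has condition number at most $4$ with probability $1-2e^{-cn}$. So for these norms any rule $\lambda=\lambda(f,g,\Phi)$ fails on one of the two pairs with as many as $n/4$ measurements. Theorem \ref{thm1} recovers both from an absolute constant number of measurements.

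\section{Conclusion}
For arbitrary norms, the recovery guarantee of the constrained program can be obtained without knowing $f(\xs)$, $g(\vs)$, the noise level or a suitable tradeoff parameter. The sample size changes by at most an absolute factor for sub-Gaussian matrices, and the threshold is unchanged for Gaussian matrices.

The sub-Gaussian estimators still use the bound $K$, and Theorem \ref{thm2} also uses $L$. The convex programs are assumed to be solved exactly, and the absolute constants are large. The stability constant in Theorem \ref{thm3} is $\eps^{-C/\eps}$, whereas that of \eqref{con} is $O(1/\eps)$ \cite{FM}. We do not know whether a polynomial dependence on $1/\eps$ is possible without side information.

\end{document}
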